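# Constant-Space Impossibility Proofs: Round-Elimination Fixed Points for Colorless Tasks in Iterated Immediate Snapshot and Related Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication pattern models describe an oblivious dynamic network in space independent of the number of rounds. We ask when the unsolvability of a task can also be proved in constant space. The proofs we consider are *invariants*: finite tasks, with outputs for groups of agents, that follow from the given task, cannot be solved without communication, and are never made easier by one more round. They are fixed points of an exact round-elimination operator.

We treat a class of adversaries that includes Iterated Immediate Snapshot (IIS) and $t$-resilient message-passing rounds with $t<n/2$. For this class, a colorless task has an invariant if and only if its topological obstruction survives in spaces with finitely many components and finite homotopy groups.

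In IIS with $n$ agents, $k$-set agreement ($2\le k<n$) has an invariant, and groups of size $k$ are necessary and sufficient for it. For $n\ge3$, loop agreement has an invariant exactly when its loop survives in a finite quotient of the fundamental group. For $n\ge5$, some unsolvable task whose output complex is a 2-sphere has no invariant.

## 1 Introduction

Velázquez, Castañeda, and Rosenblueth [29] showed that one finite object, a *communication pattern model* $\mathcal P$, describes every round of an oblivious dynamic network. If $M$ is the epistemic model before a round, then $M\odot\mathcal P$ is the model after it. They proposed this constant-space description as a basis for automated verification. A central statement to verify is that a task cannot be solved in *any* number of rounds. Our objective is to determine when such a statement has a proof of the same kind as the model: one finite object, checked against one round.

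**Context.** The usual candidate for such a proof is a *fixed point of round elimination* [7]. One finds a weaker task for which the last round of any algorithm can be removed, and checks that this task is not solvable in zero rounds.

Fraigniaud, Paz, and Rajsbaum [14] brought this method to the Iterated Immediate Snapshot (IIS) model. Attiya, Fraigniaud, Paz, and Rajsbaum [3] proved a colorless version complete for one-dimensional colorless tasks. Both operators fail for set agreement, and the existence of an if-and-only-if operator for wait-free computing is posed as an open question in [3]. These results concern particular operators. They do not say what can be proved when *every* finite fixed point is allowed.

**Contributions.** In $M\odot\mathcal P$, the new view of an agent is the old joint view of a *group*. We therefore let groups have outputs. Round elimination then becomes exact for every oblivious adversary (Lemma 4). An *invariant* for a task is a finite fixed point that follows from the task and is not solvable in zero rounds.

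Our main result (Theorem 1) characterizes the colorless tasks that have an invariant. It holds for the adversaries *of resilience $t$* defined in Section 3. These include IIS and every set of rooted graphs containing it ($t=n-1$), as well as message-passing rounds in which each agent misses at most $t<n/2$ messages. In these models, a colorless task is unsolvable exactly when a certain continuous map into its output complexes does not exist. We prove that

> the task has an invariant if and only if the output complexes can be mapped, compatibly, to spaces with finitely many components and finite homotopy groups in such a way that the required map still does not exist.

An invariant is an arbitrary finite table that may use inputs and agent names. The theorem extracts a finite algebraic obstruction from any such table. It has three consequences.

1. In IIS, $k$-set agreement with $2\le k<n$ has an invariant with one bit for each group of at most $k$ agents. No invariant uses only smaller groups (Corollary 1).
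2. For $t\ge2$, loop agreement has an invariant exactly when the loop is nontrivial in a finite quotient of the fundamental group. Existence of an invariant is undecidable (Corollary 2).
3. Consider tasks that ask to extend a map over an input complex of dimension at most $t$, with a $d$-connected output complex, $d\ge1$. Up to input dimension $2d+1$, every unsolvable such task has an invariant. For $d=1$ and $t\ge4$ this bound is sharp (Corollary 3).

**Structure of this paper.** Section 2 gives an informal overview. Section 3 fixes the models, and Section 4 introduces invariants. Section 5 proves the main result and its consequences. Related work is discussed in Section 6, and Section 7 concludes.

## 2 An Overview of the Results

**The issue.** Suppose that consensus is solved on $M\odot\mathcal P$, where $\mathcal P$ is one round of IIS. The pattern model is connected, so all executions from a world $w$ of $M$ lead to the same decision. Each agent can compute this decision in $w$ by pretending to hear nobody. Hence consensus is already solved on $M$. Since it is not solved on the initial model, it is never solved.

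For 2-set agreement, no finite task in which only individual agents have outputs supports such an argument, as we will prove.

**A glimpse of the solution.** Take three agents, so that a world is a triangle. Let each *pair* of agents output an element of a finite group, and require the product around each triangle to be 1. One round subdivides each triangle into a disk and each edge into a path. Given a solution after the round, a pair can multiply the labels along its path. The product around the original triangle is again 1, so the round can be removed. Similar bookkeeping works in all dimensions, provided that the homotopy groups involved are finite.

For the converse, we collect the solutions of an arbitrary invariant on certain small models into a simplicial set. Removing rounds turns a map from a subdivided simplex into a single simplex. This forces a retract of the simplicial set to be a Kan complex. It has finitely many simplices in each dimension, so its homotopy groups are finite.

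## 3 Models and tasks

Let $Ag=\{1,\dots,n\}$ with $n\ge2$. A *group* of agents is a nonempty subset of $Ag$. Fix a finite nonempty set $\mathcal I$ of input vectors. We use [20] for standard homotopy theory and [16] for simplicial sets.

**Epistemic models.** A *model* $M$ has a finite set of worlds, an equivalence relation $\sim_a$ for each agent, and an input vector $\mathrm{in}(w)\in\mathcal I$ for each world. Worlds related by $\sim_a$ give $a$ the same input. Put $\sim_B=\bigcap_{a\in B}\sim_a$. The initial model $M^0$ has world set $\mathcal I$, with $I\sim_aI'$ iff $I(a)=I'(a)$.

We also view $M$ as the simplicial complex whose faces are $w|B=\{(a,[w]_a):a\in B\}$. Thus $w|B=w'|B$ iff $w\sim_Bw'$.

**Oblivious adversaries.** An oblivious adversary $\mathcal P$ is a nonempty set of directed graphs on $Ag$ with all self-loops. Let $G(a)$ be the in-neighborhood of $a$ in $G$, and let $G(B)=\bigcup_{a\in B}G(a)$. The product $M\odot\mathcal P$ of [29] has worlds $(w,G)$, inputs $\mathrm{in}(w)$, and
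$$(w,G)\sim_a(w',G')\iff G(a)=G'(a)\ \text{ and }\ w\sim_{G(a)}w'.$$
We write $M\odot\mathcal P^r$ for $r$ applications of the product, and $M^r=M^0\odot\mathcal P^r$.

The adversary is itself a complex, with faces $G|B=\{(a,G(a)):a\in B\}$. For a group $S$, let $\mathcal P_S$ be the subcomplex of faces $G|B$ with $G(B)\subseteq S$.

**Colorless tasks.** A *colorless task* $T$ assigns to each $I\in\mathcal I$ a simplicial complex $O_I$ on a common finite set of output values. A model *solves* $T$ if each agent $a$ can choose a value, depending only on its $\sim_a$-class, so that in every world $w$ the chosen values form a simplex of $O_{\mathrm{in}(w)}$. The task is *solvable* under $\mathcal P$ if some $M^r$ solves it. Usually $O_I$ depends only on the set $\mathrm{val}(I)$ of values in $I$, but we do not require this.

**The adversaries of interest.** Fix $0\le t\le n-1$. A group or a face is *large* if it has at least $n-t$ members.

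For a complex $C$, let $N(C)$ be the complex of chains of large faces of $C$, with vertices ordered by inclusion. Let $\|C\|$ be its geometric realization. It is a subcomplex of the barycentric subdivision of $|C|$, and $\|C\|=|C|$ when $t=n-1$. We apply this notation to a single face or group by regarding it as a full simplex. For large $S$, the space $\|S\|$ is a cone of dimension $|S|-(n-t)$ over $\partial\|S\|=\bigcup_{B\subsetneq S}\|B\|$.

**Definition 1 (Resilience).** The adversary $\mathcal P$ has *resilience $t$* if:

- **(R1)** every $G\in\mathcal P$ is rooted, meaning that some agent has a path to all others, and every $G(a)$ is large;
- **(R2)** there is a continuous $\varphi:\|Ag\|\to\|\mathcal P\|$ with $\varphi(\|S\|)\subseteq\|\mathcal P_S\|$ for every large $S$.

A join of nonempty finite sets is shellable, and barycentric subdivision and rank selection preserve shellability [6]. Consequently:

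> **(J)** If $C$ is the join of $s\ge n-t$ nonempty finite sets, then $\|C\|$ is $(s-(n-t)-1)$-connected.

**Lemma 1.** *Every set of rooted graphs containing the IIS graphs has resilience $n-1$. For $t<n/2$, the set of all graphs whose in-neighborhoods are large has resilience $t$.*

*Proof.* For IIS, $\mathcal P$ is the standard chromatic subdivision of the simplex $Ag$, and $\mathcal P_S$ subdivides the face $S$ [21]. This gives $\varphi$, and the same map works for any larger set of graphs.

In the second case, two distinct source components of a graph would be disjoint and large, which is impossible. So every graph is rooted. For large $S$, the complex $\mathcal P_S$ is a join of $|S|$ nonempty sets. By (J), every map $\partial\|S\|\to\|\mathcal P_S\|$ extends over $\|S\|$. We obtain $\varphi$ by induction on $|S|$. ∎

Condition (R1) is used through the next lemma. The averaging argument in its proof is standard [13].

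**Lemma 2.** *Assume (R1). There are $m\ge1$ and large groups $\beta_a(\bar G)$, for $a\in Ag$ and $\bar G\in\mathcal P^m$, such that:*

1. *for each $\bar G$, the groups $\beta_a(\bar G)$ are totally ordered by inclusion;*
2. *if $(w,\bar G)\sim_a(w',\bar G')$ in any $M\odot\mathcal P^m$, then $\beta_a(\bar G)=\beta_a(\bar G')$ and $w\sim_{\beta_a(\bar G)}w'$.*

*Proof.* Agent $a$ starts with the $a$-th unit vector of $\mathbb R^n$. In each round it takes the average of the vectors it receives. In any $n(n-1)$ consecutive rounds, some agent is a root at least $n-1$ times. Its vector reaches everybody with weight at least $n^{-n(n-1)}$. Hence the diameter of the set of vectors tends to 0, uniformly over all executions.

From the first round on, the vectors lie in the convex hull $H$ of the uniform distributions on large groups. Every point of $H$ has large support. So $H$ is covered by the relatively open sets
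$$U_S=\{x\in H:\ x_i>0\text{ and }x_i>x_j\text{ for all }i\in S,\ j\notin S\},\qquad S\text{ large}.$$
By compactness, there is $\varepsilon>0$ such that every $\varepsilon$-ball of $H$ lies in some $U_S$. Choose $m$ so that the diameter after $m$ rounds is less than $\varepsilon$. By a fixed rule, agent $a$ picks $\beta_a$ such that $U_{\beta_a}$ contains the ball around its vector.

The sets $U_{\beta_a}$ have a common point, which gives (1). By induction on the rounds, the view of $a$ determines its vector and the initial views of the agents in the support of that vector. The support contains $\beta_a$, which gives (2). ∎

## 4 Invariants

In Subsections 4.1 and 4.2, $\mathcal P$ is any oblivious adversary.

### 4.1 Group tasks

**Definition 2 (Group task).** A *group task* $X$ has a set $X_B$ of labels for each group $B$, and a set $X(I)\subseteq\prod_BX_B$ of *legal families* for each $I\in\mathcal I$. A *solution* on $M$ gives each face $w|B$ a label $\ell(w|B)\in X_B$ so that
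$$(\ell(w|B))_B\in X(\mathrm{in}(w))\quad\text{for every world }w.$$
The task is *finite* if all $X_B$ are finite. It has *arity at most $j$* if $X_B$ is a singleton whenever $|B|>j$.

Ordinary tasks, including the colorless ones, are the finite group tasks of arity at most 1. For a family $z$, write $z|S=(z_B)_{B\subseteq S}$.

**Definition 3 (Translation).** A *translation* from $Z$ to $X$ consists of functions $\theta_S$, one for each group, such that
$$z\in Z(I)\implies\big(\theta_S(I|S,\,z|S)\big)_S\in X(I).$$
We write $Z\to X$ if one exists.

Translations compose, and they turn solutions into solutions. For finite tasks, they account for every implication that holds in all models.

**Lemma 3.** *Let $Z$ and $X$ be finite. Then $Z\to X$ if and only if every model that solves $Z$ solves $X$.*

The proof, by a Ramsey argument, is in Appendix A.

### 4.2 Removing a round

A *labeling* of $\mathcal P_S$ gives each of its faces $G|B$ a label in $X_B$. A labeling $\lambda$ of $\mathcal P$ is *legal for $I$* if $(\lambda(G|B))_B\in X(I)$ for all $G\in\mathcal P$.

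**Definition 4 (Round elimination).** In the group task $[\mathcal P]X$, the labels of $S$ are the labelings of $\mathcal P_S$. The legal families for $I$ are the families $(\lambda|_{\mathcal P_S})_S$ with $\lambda$ legal for $I$.

**Lemma 4.** *$M\odot\mathcal P$ solves $X$ if and only if $M$ solves $[\mathcal P]X$.*

*Proof.* We have $(w,G)|B=(w',G')|B$ iff $G|B=G'|B$ and $w\sim_{G(B)}w'$.

Given a solution $\ell$ on $M\odot\mathcal P$, label $w|S$ with the labeling $G|B\mapsto\ell((w,G)|B)$ of $\mathcal P_S$. This depends only on $w|S$, because $G(B)\subseteq S$. The labels at $w$ are the restrictions of one legal labeling.

Conversely, given a solution $\ell'$ of $[\mathcal P]X$ on $M$, label $(w,G)|B$ with the value of $\ell'(w|G(B))$ at $G|B$. This depends only on the face. The labels at $w$ are restrictions of one legal $\lambda$, so the family at $(w,G)$ is $(\lambda(G|B))_B$, which is legal. ∎

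**Definition 5 (Invariant).** An *invariant* for an ordinary task $T$ under $\mathcal P$ is a finite group task $X$ such that:

- **(I1)** every model that solves $T$ solves $X$;
- **(I2)** for every model $M$, if $M\odot\mathcal P$ solves $X$, then $M$ solves $X$;
- **(I3)** $M^0$ does not solve $X$.

An invariant proves that no $M^r$ solves $T$. By Lemmas 3 and 4, the first two conditions say that $T\to X$ and $[\mathcal P]X\to X$. All three can therefore be checked by a finite computation. Agents can ignore a round, so $X\to[\mathcal P]X$ always holds. Thus (I2) says that $X$ is a fixed point of $[\mathcal P]$, up to translations in both directions.

Nothing is gained by letting a certificate of bounded size change from round to round. Suppose that, for arbitrarily large $r$, there are $X^{(0)},\dots,X^{(r)}$ with at most $c$ labels per group such that $T\to X^{(0)}$, $[\mathcal P]X^{(i)}\to X^{(i+1)}$, and $M^0$ does not solve $X^{(r)}$. For large $r$, two of these tasks coincide up to renaming labels. Since $X^{(i)}\to X^{(i+1)}$ for all $i$, the repeated task is an invariant.

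### 4.3 An invariant for set agreement

In $k$-set agreement, $\mathcal I=\{1,\dots,k+1\}^n$, and $O_I$ consists of the nonempty subsets of $\mathrm{val}(I)$ with at most $k$ elements. The following invariant recasts the parity proof of Sperner's lemma.

**Proposition 1.** *In IIS with $n>k$, $k$-set agreement has an invariant of arity at most $k$ whose labels are bits.*

*Proof.* Groups of size at most $k$ output a bit $x_B$, and bigger groups output 0. By convention, $x_\emptyset=1$. A family is legal for $I$ if:

- (a) $x_B=0$ unless $\{1,\dots,|B|\}\subseteq\mathrm{val}(I)$;
- (b) $x_B\equiv\sum_{a\in B}x_{B\setminus\{a\}}\pmod 2$ whenever $|B|\le k+1$ and $\mathrm{val}(I)\subseteq\{1,\dots,|B|\}$.

For (I1), put $x_B=1$ iff the set of decisions of $B$ is $\{1,\dots,|B|\}$. This never happens when $|B|>k$, and validity gives (a). In (b), let $i=|B|$. The sum has one nonzero term if the set of decisions is $\{1,\dots,i\}$, two if it is $\{1,\dots,i-1\}$, and none otherwise.

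For (I2), translate a labeling of $\mathcal P_S$ into the sum modulo 2 of the bits on the facets of $\mathcal P_S$. Condition (a) is preserved, and so is (b) for $|S|=1$. For $|S|\ge2$, add up (b) over the facets of the subdivided simplex $\mathcal P_S$. Interior faces of codimension one occur twice and cancel. What remains are the facets of the complexes $\mathcal P_{S\setminus\{a\}}$, once each.

For (I3), suppose that $\ell$ is a solution on $M^0$. Let $\tau_i$ be the face on agents $1,\dots,i$ in which agent $a$ has input $a$. Every face extends to an input vector with the same set of values. So (b) gives $\ell(\tau_1)=1$. By (a), removing an agent $a<i$ from $\tau_i$ leaves a face labeled 0. Hence (b) gives $\ell(\tau_i)=\ell(\tau_{i-1})$ for $2\le i\le k+1$. This contradicts $\ell(\tau_{k+1})=0$. ∎

## 5 Invariants and finite homotopy groups

### 5.1 Relaxations and the main result

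Let $T$ be colorless. For nonempty $J\subseteq\mathcal I$, put $O_J=\bigcap_{I\in J}O_I$. For a face $\tau$ of $M^0$, let $J(\tau)$ be the set of input vectors extending $\tau$. A space is *π-finite* if it has finitely many path components and all its homotopy groups, at all base points, are finite. The empty space is allowed.

**Definition 6 (Relaxation).** A *relaxation* $Y$ of $T$ consists of:

- a space $Y_J$ for each nonempty $J\subseteq\mathcal I$;
- maps $Y_J\to Y_{J'}$ for $J'\subseteq J$, respecting identities and composition;
- maps $|O_J|\to Y_J$ that commute with these maps and with the inclusions $O_J\subseteq O_{J'}$.

It is *π-finite* if every $Y_J$ is. The *image* in $Y_{J'}$ of a map into $Y_J$ is its composite with $Y_J\to Y_{J'}$.

**Definition 7 (Section).** A *section* of $Y$ consists of continuous maps $s_\tau:\|\tau\|\to Y_{J(\tau)}$, one for each large face $\tau$ of $M^0$. For large $\tau'\subseteq\tau$, the restriction of $s_\tau$ to $\|\tau'\|$ must be the image of $s_{\tau'}$.

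The *trivial relaxation* is $Y_J=|O_J|$. Its sections are the continuous maps on $\|M^0\|$ that send each $\|I\|$ into $|O_I|$.

**Theorem 1 (Main result).** *Let $\mathcal P$ have resilience $t$, and let $T$ be a colorless task. Then $T$ has an invariant under $\mathcal P$ if and only if some π-finite relaxation of $T$ has no section.*

*Moreover, if $T$ has an invariant of arity at most $j$, where $j\ge1$, then the relaxation can be chosen with $\pi_i(Y_J)=0$ for all $i\ge j$, all $J$, and all base points.*

The two directions are proved in the next two subsections. The first uses only (R2), and the second only (R1).

### 5.2 From a relaxation to an invariant

Given a relaxation $Y$, we first define a group task $X^Y$, which is usually infinite. Groups that are not large have one trivial label. A label of a large group $B$ is a pair $(J_B,s_B)$, where $\emptyset\ne J_B\subseteq\mathcal I$ and $s_B:\|B\|\to Y_{J_B}$ is continuous.

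A family of labels is *coherent* if, for all large $B'\subseteq B$ on which it is defined, $J_B\subseteq J_{B'}$ and $s_B$ restricts on $\|B'\|$ to the image of $s_{B'}$. A family is legal for $I$ if it is coherent and $I\in J_{Ag}$.

**Lemma 5.** *We have $T\to X^Y$ and $[\mathcal P]X^Y\to X^Y$. If $M^0$ solves $X^Y$, then $Y$ has a section.*

*Proof.* Given legal decisions $o_a$, let $J_B$ be the set of all $I$ such that $\{o_a:a\in B\}\in O_I$. Let $s_B$ be the affine map $\|B\|\to|O_{J_B}|$ induced by $a\mapsto o_a$, followed by the map to $Y_{J_B}$. This defines a translation $T\to X^Y$.

Next, let $\lambda$ be a labeling of $\mathcal P$ that is legal for $I$. Write $\lambda(f)=(J_f,s_f)$ for a large face $f=G|B$, and identify $\|f\|$ with $\|B\|$. For large $S$, let $J_S$ be the intersection of the sets $J_f$ over the large faces of $\mathcal P_S$. It contains $I$.

We have $\|f\|\cap\|f'\|=\|f\cap f'\|$, which is empty unless $f\cap f'$ is large. By coherence, the images of the maps $s_f$ therefore glue to a map $\|\mathcal P_S\|\to Y_{J_S}$. Let $s_S$ be its composite with the restriction of $\varphi$ to $\|S\|$. The pair $(J_S,s_S)$ depends only on $\lambda|_{\mathcal P_S}$. These pairs form a coherent family, because one map $\varphi$ serves all $S$. This gives the second translation.

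Finally, take a solution on $M^0$. The label $(J_\tau,s_\tau)$ of a large face is part of a legal family for every $I\in J(\tau)$. Hence $J(\tau)\subseteq J_\tau$. The images of the maps $s_\tau$ in the spaces $Y_{J(\tau)}$ form a section. ∎

The next step adapts the classical construction of minimal Kan complexes [16].

**Lemma 6.** *If $Y$ is π-finite, there is a finite group task $X$ with $X\to X^Y$ and $X^Y\to X$.*

*Proof.* Consider a large group $S$, a coherent family on the proper subgroups of $S$, and a nonempty $J$ contained in all sets $J_B$ of that family. These data define a map $\partial\|S\|\to Y_J$.

Its extensions to $\|S\|$ fall into finitely many homotopy classes relative to $\partial\|S\|$. To see this, add the finitely many cells one at a time. By homotopy extension, we may fix one map in each class on the earlier cells. Its extensions over a new $i$-cell, if any, are classified by the finite set $\pi_i(Y_J)$. For each choice of the data, fix a representative of every class.

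Call a coherent family on the subgroups of $S$ *normal* if each of its maps $s_B$ is one of the representatives fixed for $J_B$ and the labels below $B$. By induction on $|S|$, there are finitely many normal families. Let $X$ be $X^Y$ restricted to normal families and their labels. Inclusion gives $X\to X^Y$.

For the converse, we assign to every coherent family $x$ on the subgroups of a large $S$ a homotopy
$$H^x:\|S\|\times[0,n]\to Y_{J_S}$$
with these properties:

1. it starts at $s_S$ and is stationary from time $|S|$ on;
2. on $\|B\|$, for large $B\subsetneq S$, it is the image of $H^{x|B}$;
3. the final maps of the homotopies $H^{x|B}$, for large $B\subseteq S$, form a normal family with the sets $J_B$.

We use induction on $|S|$. By (2), the images of the homotopies for proper subgroups glue to a homotopy on $\partial\|S\|$. It is stationary from time $|S|-1$ on. Use the homotopy extension property to extend it to $\|S\|\times[0,|S|-1]$, starting at $s_S$. During $[|S|-1,|S|]$, deform the resulting map, relative to $\partial\|S\|$, to the representative of its class. This defines $H^x$.

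Send $x$ to the pair consisting of $J_S$ and the final map of $H^x$. By (3), this is a translation $X^Y\to X$. ∎

*Proof of the "if" direction of Theorem 1.* Let $Y$ be π-finite with no section. By Lemmas 4 and 5, $X^Y$ satisfies (I1)–(I3). The finite task of Lemma 6 is solved by exactly the same models, so it is an invariant. ∎

### 5.3 From an invariant to a relaxation

Let $X$ be an invariant for $T$. By Lemmas 3 and 4, we may fix translations $T\to X$ and $[\mathcal P]X\to X$. Fix also $m$ and the groups $\beta_a$ of Lemma 2.

Let $\Delta^k$ be the simplex on $\{0,\dots,k\}$. Its barycentric subdivision $\mathrm{sd}\,\Delta^k$ has as vertices the nonempty subsets of $\{0,\dots,k\}$, ordered by inclusion. Kan's functor $\mathrm{Ex}$ is given by $(\mathrm{Ex}\,Q)_k=\mathrm{Hom}(\mathrm{sd}\,\Delta^k,Q)$, and it comes with a natural inclusion $e:Q\to\mathrm{Ex}\,Q$. We use three classical facts [24, 16].

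- **(K1)** Every horn in a simplicial set $Q$ has a filler in $\mathrm{Ex}^2Q$.
- **(K2)** If $Q$ is a Kan complex, every element of $\pi_i(|Q|,v)$, for a vertex $v$, is represented by an $i$-simplex whose boundary is degenerate at $v$.
- **(K3)** If $Q$ is a Kan complex and $A\subseteq A'$ are simplicial sets, every map $|A'|\to|Q|$ that is simplicial on $A$ is homotopic, relative to $|A|$, to a simplicial map.

For nonempty $J\subseteq\mathcal I$ and a finite complex $C$, define a model $J[C]$. Its worlds are the pairs $(I,u)$, where $I\in J$ and $u$ maps $Ag$ onto a simplex of $C$. The input vector is $I$, and agent $a$ sees exactly $I(a)$ and $u(a)$.

Let $\mathrm{Sol}_J(C)$ be the finite set of solutions of $X$ on $J[C]$. Solutions pull back along simplicial maps $C'\to C$, and they restrict to subsets $J'\subseteq J$. We thus obtain simplicial sets
$$(Z_J)_k=\mathrm{Sol}_J(\Delta^k)$$
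and restriction maps $Z_J\to Z_{J'}$.

Every world of $J[C]$ belongs to $J[\sigma]$ for some simplex $\sigma$ of $C$. A face $(I,u)|B$ belongs to $J[\sigma]$ exactly when $u(B)\subseteq\sigma$. So a solution on $J[C]$ is the same as a compatible family of solutions on the models $J[\sigma]$. For an ordered complex $C$, viewed as a simplicial set, this gives a natural identification
$$\mathrm{Sol}_J(C)=\mathrm{Hom}(C,Z_J).\tag{$*$}$$

**Lemma 7.** *There are simplicial maps $O_J\to Z_J$ and $\gamma:\mathrm{Ex}\,Z_J\to Z_J$ that commute with restriction in $J$.*

*Proof.* Order the output values. On $J[O_J]$, the task $T$ is solved by letting $a$ decide $u(a)$. The fixed translation turns this into a solution of $X$, and $(*)$ gives a map $O_J\to Z_J$. The same formula is used for every $J$, so these maps commute with restriction.

By $(*)$, a $k$-simplex of $\mathrm{Ex}\,Z_J$ is a solution $\ell$ on $J[\mathrm{sd}\,\Delta^k]$. Consider the map
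$$J[\Delta^k]\odot\mathcal P^m\longrightarrow J[\mathrm{sd}\,\Delta^k],\qquad (I,u,\bar G)\longmapsto\big(I,\ a\mapsto u(\beta_a(\bar G))\big).$$
By Lemma 2, it is well defined and preserves inputs and all relations $\sim_a$. Pull $\ell$ back along it. Then remove the $m$ rounds one at a time, using the first construction of Lemma 4 followed by the fixed translation $[\mathcal P]X\to X$. Let $\gamma(\ell)\in\mathrm{Sol}_J(\Delta^k)$ be the result.

When a round is removed, the new label of $w|S$ is a fixed function of the inputs of $S$ and of the old labels of the faces $(w,G)|B$. Removing a round therefore commutes with pullback along any map that preserves inputs and relations. The displayed map commutes with inclusions $J'\subseteq J$. It also commutes with every monotone $\alpha:\{0,\dots,k'\}\to\{0,\dots,k\}$, since $\alpha(u(\beta_a))=(\alpha u)(\beta_a)$. Hence $\gamma$ is simplicial and commutes with restriction. ∎

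**Lemma 8.** *There are Kan complexes $Q_J\subseteq Z_J$, preserved by restriction in $J$, and retractions $Z_J\to Q_J$ that commute with restriction.*

*Proof.* The composite $h=\gamma e$ is an endomorphism of the whole family $(Z_J)_J$. A simplex of $Z_J$ is determined by its faces with at most $n$ vertices, because $|u(B)|\le n$. An endomorphism is therefore determined by its action in dimensions below $n$, so there are only finitely many endomorphisms. It follows that $h^p$ is idempotent for some $p\ge1$. Let $Q_J$ be its image, with $h^p$ as the retraction.

Let $\rho$ be the restriction of $h^{2p-1}\gamma$ to $\mathrm{Ex}\,Q_J$. It takes values in $Q_J$, and $\rho e=h^{2p}$ is the identity on $Q_J$. Hence $\rho\circ\mathrm{Ex}(\rho)$ retracts $\mathrm{Ex}^2Q_J$ onto $Q_J$. By (K1), a horn in $Q_J$ has a filler in $\mathrm{Ex}^2Q_J$. The retraction sends it to a filler in $Q_J$. ∎

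Put $Y_J=|Q_J|$. With the maps $O_J\to Z_J\to Q_J$, this is a relaxation of $T$.

**Lemma 9.** *The relaxation $Y$ has no section.*

*Proof.* Suppose that it has one. We first deform it into a simplicial section, by the induction used in Lemma 6. For each large face $\tau$, in order of size, extend over $\|\tau\|$ the homotopies already chosen on its proper faces. The resulting map is simplicial on $\partial\|\tau\|$. By (K3), we can make it simplicial on $\|\tau\|$ without moving the boundary.

By $(*)$, we now have solutions $\ell_\tau\in\mathrm{Sol}_{J(\tau)}(N(\tau))$. For large $\tau'\subseteq\tau$, the solutions $\ell_\tau$ and $\ell_{\tau'}$ agree on $J(\tau)[N(\tau')]$.

Consider a world $(I,\bar G)$ of $M^m$, and put $u(a)=I|\beta_a(\bar G)$. By Lemma 2, agent $a$ knows $u(a)$, and these large faces form a simplex of $N(I)$. For a group $B$, let $\tau$ be the largest $u(a)$ with $a\in B$. The pairs $(I(a),u(a))$, for $a\in B$, describe a face of $J(\tau)[N(\tau)]$. Give $(I,\bar G)|B$ the label that $\ell_\tau$ assigns to that face.

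This label depends only on the joint view of $B$. By compatibility, it equals $\ell_I((I,u)|B)$. So the family at $(I,\bar G)$ is the family of $\ell_I$ at $(I,u)$, which is legal for $I$. Thus $M^m$ solves $X$. By (I2), so does $M^0$, contrary to (I3). ∎

*Proof of the rest of Theorem 1.* Each $Q_J$ has finitely many simplices in each dimension. By (K2), $Y$ is π-finite, and by Lemma 9 it has no section.

If $X$ has arity at most $j$, a simplex of $Q_J$ is determined by its faces with at most $j$ vertices. For $i\ge j$, an $i$-simplex is then determined by its boundary. So (K2) gives $\pi_i(Y_J)=0$. ∎

### 5.4 What invariants can and cannot prove

**Corollary 1 (Set agreement).** *In IIS with $2\le k<n$, the least arity of an invariant for $k$-set agreement is $k$.*

*Proof.* Proposition 1 gives the upper bound. An invariant of arity at most $k-1$ would give a relaxation with no section and with $\pi_i=0$ for all $i\ge k-1$.

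But such a relaxation has a section. On faces with at most $k$ vertices, use the affine map sending each agent to its input, followed by $|O_{J(\tau)}|\to Y_{J(\tau)}$. Every remaining face has a boundary sphere of dimension at least $k-1$, so the section extends over these faces in order of size. ∎

For the rest of this section, $\mathcal P$ is any adversary of resilience $t$. The next criterion is well known in the standard models [21]. We verify it for our class.

**Proposition 2.** *A colorless task is solvable under $\mathcal P$ if and only if its trivial relaxation has a section.*

*Proof.* Let $Y$ be the trivial relaxation. If $M^r$ solves $T$, then $M^0$ solves $X^Y$ by Lemmas 4 and 5. So $Y$ has a section.

Conversely, take a simplicial approximation of a section, defined on an iterated barycentric subdivision of $N(M^0)$. It sends the subdivision of each $N(I)$ into $O_I$. After $m$ rounds, the agents hold the vertices $I|\beta_a$ of a simplex of $N(I)$. Whenever they hold vertices $u(a)$ of a simplex, another $m$ rounds give them the vertices $u(\beta_a)$ of a simplex in its barycentric subdivision. They repeat this as often as needed and then apply the simplicial approximation. ∎

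An *extension task* is specified by the following data:

- a finite complex $K$ of dimension at most $t$, and a proper subcomplex $A$;
- a finite connected complex $O$;
- contractible subcomplexes $D(\kappa)\subseteq O$ for $\kappa\in A$, increasing with $\kappa$, all of whose nonempty intersections are contractible.

The inputs are all vectors $I$ with $\mathrm{val}(I)\in K$. We put $O_I=D(\mathrm{val}(I))$ if $\mathrm{val}(I)\in A$, and $O_I=O$ otherwise. By contractibility, there is a map $f:|A|\to|O|$ that sends each $|\kappa|$ into $|D(\kappa)|$, and it is unique up to homotopy.

**Lemma 10.** *An extension task is solvable if and only if $f$ extends to $|K|$. It has an invariant if and only if there are a π-finite space $F$ and a map $g:|O|\to F$ such that $gf$ does not extend to $|K|$.*

*Proof.* Let $J^*=\{I:\mathrm{val}(I)\notin A\}$. If $\mathrm{val}(\tau)\in A$, then $O_{J(\tau)}=D(\mathrm{val}(\tau))$ and $J(\tau)\not\subseteq J^*$. Otherwise $J(\tau)\subseteq J^*$.

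Let $v:\|M^0\|\to|K|$ be the affine map that forgets agent names. For $\kappa\in K$, the faces of $M^0$ with values in $\kappa$ form a join $M_\kappa$ of $n$ nonempty sets. By (J), $\|M_\kappa\|$ is $(t-1)$-connected. Since $\dim K\le t$, there is a map $\psi:|K|\to\|M^0\|$ that sends each $|\kappa|$ into $\|M_\kappa\|$.

Given any $g:|O|\to F$, define a relaxation by $Y_J=F$ for $J\subseteq J^*$ and $Y_J=|O_J|$ otherwise. Its maps are identities, inclusions, and restrictions of $g$. It is π-finite when $F$ is, because the other spaces are contractible or empty. A section yields a map $\|M^0\|\to F$. Its composite with $\psi$ restricts on $|A|$ to $gf'$, where $f'$ sends each $|\kappa|$ into $|D(\kappa)|$. Since $f'$ is homotopic to $f$, the map $gf$ then extends to $|K|$.

Conversely, let $Y$ be any relaxation, and let $g:|O|\to Y_{J^*}$ be its structure map. Suppose that $gf$ extends to $\bar f:|K|\to Y_{J^*}$. Let $s_\tau$ be $fv$ followed by $|O_{J(\tau)}|\to Y_{J(\tau)}$ if $\mathrm{val}(\tau)\in A$. Otherwise, let it be the image of $\bar fv$. These maps form a section.

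The first assertion follows from Proposition 2, taking $g$ to be the identity. The second follows from Theorem 1. ∎

*Loop agreement* [22] is the extension task in which $K$ is a triangle and $A$ is its boundary. A simple cycle $c$ of $O$ is cut into three paths at three distinct vertices, and $D$ assigns these vertices and paths to the vertices and edges of $A$. The task is solvable exactly when $c$ is trivial in $\pi_1(O)$.

**Corollary 2 (Loop agreement).** *Let $t\ge2$. Loop agreement has an invariant if and only if $c$ has nontrivial image in some finite quotient of $\pi_1(O)$. Some unsolvable loop agreement task has no invariant, and it is undecidable whether a given one has an invariant.*

*Proof.* If $c$ survives in a finite quotient $\Gamma$, apply Lemma 10 to the corresponding map $|O|\to K(\Gamma,1)$. Otherwise, every map to a π-finite space makes $c$ null-homotopic, so there is no invariant.

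From a finite group presentation and a word, one can compute a pair $(O,c)$ realizing them. Triangulate the presentation complex, and attach a mapping cylinder to make the loop simple. Higman's group is finitely presented and infinite, and it has no nontrivial finite quotient [23]. Any nontrivial element of it gives an unsolvable task with no invariant. Finally, it is undecidable whether a word in a finitely presented group survives in some finite quotient [27, 8]. ∎

In particular, invariants prove all impossibilities of loop agreement when $\pi_1(O)$ is residually finite, as it is for graphs and surfaces. The last corollary concerns simply connected outputs.

**Corollary 3 (Highly connected outputs).**

1. *If $O$ is $d$-connected, $d\ge1$, and $\dim K\le\min(t,2d+1)$, then every unsolvable extension task on $K$ and $O$ has an invariant.*
2. *If $t\ge4$, there is an unsolvable extension task with $|O|=S^2$ and $\dim K=4$ that has no invariant.*

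*Proof.* (1) Let $E$ be the suspension spectrum of $|O|$ with a base point. By Freudenthal's theorem, $|O|\to\Omega^\infty E$ is $(2d+1)$-connected. Hence $f$ extends to $|K|$ iff its composite into $\Omega^\infty E$ does. This happens iff the coboundary $\delta[f]\in E^1(K,A)$ of the class $[f]\in E^0(A)$ is zero. Since the task is unsolvable, $\delta[f]\neq0$.

The complexes are finite and the stable homotopy groups of spheres are finitely generated. So $E^1(K,A)$ is a finitely generated abelian group, and $\delta[f]$ is not divisible by some positive integer $q$. Let $E/q$ be the cofiber of multiplication by $q$ on $E$. By exactness, $\delta[f]$ has nonzero image in $(E/q)^1(K,A)$.

The space $F=\Omega^\infty(E/q)$ is π-finite, because its homotopy groups are finitely generated and annihilated by $q^2$. For the natural map $g:|O|\to F$, the map $gf$ does not extend. Lemma 10 gives an invariant.

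(2) Let $\iota_0,\iota_1$ be the two generators of $\pi_2(S^2\vee S^2)$. Attach a 4-cell along the Whitehead product
$$[\iota_0+2\iota_1,\ \iota_0+3\iota_1].$$
Let $K$ be a simplicial mapping cone of this attaching map, and let $A=O$ be the first sphere. Put $D(\kappa)=\kappa$, so that $f$ is the identity.

A map to $S^2$ that is the identity on $A$ and has degree $x$ on the second sphere extends over the 4-cell iff
$$(1+2x)(1+3x)\,[\iota,\iota]=0\quad\text{in }\pi_3(S^2),$$
where $\iota$ generates $\pi_2(S^2)$. The element $[\iota,\iota]$ has infinite order, and the polynomial has no integer root. So the task is unsolvable.

Now let $g:S^2\to F$ with $F$ π-finite, and let $q$ be the order of $\alpha=g_*\iota$. Write $q=2^sq'$ with $q'$ odd. By the Chinese remainder theorem, there is an integer $x$ with $2^s\mid1+3x$ and $q'\mid1+2x$. Map the first sphere by $g$ and the second by $x\alpha$. The attaching map is sent to $(1+2x)(1+3x)[\alpha,\alpha]$, which is zero by bilinearity. Thus $gf$ always extends, and there is no invariant. ∎

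## 6 Related work

Communication pattern models were introduced in [29]. Their logic was developed in [11], and they were compared with action models in [12]. Goubault, Ledent, and Rajsbaum [19] represent tasks as action models. A group task can be read as such an action model with a separate indistinguishability relation for each group, as in the semi-simplicial models of [18].

Goubault et al. [17] treat a round as a functor on chromatic semi-simplicial sets and record the general adjunction for such functors. Lemma 4 is a concrete form of that adjunction. Our contribution is the characterization of what its finite fixed points prove.

Automatic round elimination is due to Brandt [7], and it was extended to other round-based models by Bastide and Fraigniaud [5]. The reach of fixed points in the LOCAL model is studied in [4].

Closest to our work are [14] and [3], whose operators map ordinary tasks to ordinary tasks. Corollary 1 shows that, in our setting, no ordinary task can serve as an invariant for $k$-set agreement with $2\le k<n$, however it is found. Lemma 4 supplies an if-and-only-if operator of the kind asked for in [3], but only after enlarging the class of tasks. Limits of valency arguments are studied in [1, 2, 26]. Those arguments cannot prove the impossibility of set agreement, whereas invariants can.

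Undecidability of task solvability [15, 22] already implies that no effectively checkable proof system is complete for unsolvability. It does not identify the tasks that a given system handles, which is what Theorem 1 does.

Studying a space through its maps to π-finite spaces is the idea of profinite completion [28]. The range in Corollary 3(1) is the one in which Čadek et al. decide extension problems [10]. The encoding of quadratic equations by Whitehead products, used in Corollary 3(2), comes from their undecidability proof [9].

## 7 Concluding Remarks

A communication pattern model describes all rounds at once, and an invariant uses this description to rule out all rounds at once. For colorless tasks and adversaries of resilience $t$, such a proof exists exactly when the obstruction survives in π-finite spaces. In particular, its existence depends on the adversary only through $n$ and $t$. Labels on groups of agents are essential, since set agreement needs them on groups of every size below $n$ as $k$ varies.

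One direction of the theorem also applies to tasks that are not colorless. Any ordinary task translates into the colorless task whose output values are pairs (agent, value) and whose complexes $O_I$ are generated by the legal outputs. An invariant for the latter task is an invariant for the former. We have not characterized all invariants of such tasks, nor treated oblivious adversaries outside Definition 1. Both questions remain open.

## A Proof of Lemma 3

We use the Nešetřil–Rödl theorem [25] in the following form. A linearly ordered relational structure is *irreducible* if any two of its elements occur together in a tuple of some relation other than the order. Let $\mathcal C$ be a class of finite ordered structures defined by forbidding some irreducible induced substructures. Then for all $A,D\in\mathcal C$ and any finite number of colors, there is $C\in\mathcal C$ such that every coloring of the copies of $A$ in $C$ is constant inside some copy of $D$.

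A translation turns solutions into solutions, so only the converse needs proof. Assume that every model solving $Z$ solves $X$. We may assume that $Z$ has a legal family, since otherwise the claim is vacuous.

A *type* of a group $B$ is a pair $p=(I|B,z|B)$ with $z\in Z(I)$. There are finitely many types, and each determines its group. Introduce a $|B|$-ary relation symbol $R_p$ for each one. Let $A_p$ be the structure on the ordered set $B$ in which the increasing enumeration of each group $B'\subseteq B$ belongs to $R_{p|B'}$, and no other relations hold.

Let $\mathcal C$ consist of the finite ordered structures in which every tuple of every $R_p$ is increasing and induces a copy of $A_p$. A violating tuple induces an irreducible substructure, so the theorem applies to $\mathcal C$.

Let $D\in\mathcal C$ be the disjoint union, concatenated in any order, of the structures $A_p$ for all types $p$ of $Ag$. Apply the theorem once for each type. This gives $C\in\mathcal C$ with the following property. However the copies of each $A_p$ are colored with $X_B$, where $B$ is the group of $p$, there is a copy of $D$ in which the color depends only on $p$.

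Define a model $M$ whose worlds are the tuples $(c_1,\dots,c_n)$ of $C$ that belong to $R_p$ for a type $p=(I,z)$ of $Ag$. The input of such a world is $I$. Two worlds are related by $\sim_a$ if their $a$-th coordinates agree.

A face $w|B$ corresponds to the subtuple $(c_a)_{a\in B}$, which induces $A_{p|B}$. It therefore determines $I|B$ and $z_B$. So $M$ is a model, and it solves $Z$. By assumption, it also solves $X$.

Color each copy of an $A_p$ that is a face of $M$ with its label in a solution of $X$. Color all other copies arbitrarily. Take a copy of $D$ in which the color depends only on the type, and let $\theta_B(p)$ be the color of type $p$. Each pair $(I,z)$ with $z\in Z(I)$ occurs in this copy as a world of $M$. Hence $(\theta_B(I|B,z|B))_B\in X(I)$, and $\theta$ is a translation. ∎
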